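# Almost Global Localization of a Common Reference Frame on Rooted Digraphs: An Intrinsic Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents moving in $\mathbb R^3$ wish to estimate their poses, up to a common constant transformation, from exact body velocities and relative poses. Tran and Ahn solve this problem almost globally on every fixed directed graph with a spanning tree. Their extrinsic law has twelve variables per agent, which can be reduced to nine. We show that the six variables of the pose estimate itself suffice. One continuous time-invariant law on $SE(3)$, independent of the graph and of the number of agents, converges from almost every initial state on every such graph. Its consensus states are stable, but the consensus set is not locally attractive, and we obtain no convergence rate for the orientations.

In this law the estimated origins follow linear consensus. Each estimated frame turns toward each neighboring frame at a speed $g(\theta,r)$, where $\theta$ is their relative angle and $r$ is the distance between their origins. The modulus of continuity of $g$ at $r=0$ can be $(\log 1/r)^{-\beta}$ for any $\beta<1$. No law of this form with $\beta>1$ works on all connected undirected graphs.

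The main step is an explicit smooth law on $SO(3)$, a softened Coulomb attraction. When tuned to given $n$ and $\delta$, it converges exponentially outside a set of Haar measure at most $\delta$, on every rooted digraph with at most $n$ vertices.

## 1. Introduction

Let $n$ rigid bodies move in space, with poses $T_i(t)\in SE(3)$ relative to a global frame that none of them knows. Each measures its own velocity and the relative poses of some others. In *frame localization*, the agents compute estimates $\hat T_i$ such that all the products $T_i\hat T_i^{-1}$ tend to one constant transformation. A law is *intrinsic* if the state of an agent is just its estimate. It is *extrinsic* if the state lies in a larger space and the estimate is extracted from it.

Extrinsic laws run linear consensus on auxiliary vectors or matrices (Sarlette and Sepulchre, 2009; Lee and Ahn, 2017; Thunberg et al., 2017). They converge almost globally on every directed graph with a spanning tree. Tran and Ahn (2019) carried this method to $SE(3)$ with twelve variables per agent, and their Remark 2 allows three of these to be dropped. They name the treatment of general directed graphs as the advantage of extrinsic laws over intrinsic ones.

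The intrinsic results known to us are indeed more restricted. Thunberg et al. (2016) obtain local convergence on $SE(3)$. Tron et al. (2012) obtain almost global convergence on $SO(3)$ by reshaping a potential, which requires an undirected graph and a parameter tuned to its size. Boughellaba and Tayebi (2023) treat undirected trees, and Sarlette et al. (2008) use random neighbor selection on the circle.

There are also obstructions. Standard gradient laws fail on long cycles when the state manifold is multiply connected (Markdahl, 2018). On spheres they succeed for undirected graphs (Markdahl et al., 2018) but can fail for directed ones (Sidorenko and Thunberg, 2026).

This paper shows that all the extra variables can be removed, at a cost in speed and regularity.

- First, we give an explicit smooth intrinsic law whose failure probability on any fixed rooted digraph tends to zero with a softening parameter (Theorem 3.1). On a directed graph the dynamics are generally not a gradient flow, so the proof uses expansion of volume in place of a potential.
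- Second, we let the disagreement of the estimated origins select that parameter. This gives one continuous time-invariant law on $SE(3)$ that converges almost globally on all rooted digraphs of all sizes (Theorem 4.1). To our knowledge, no such law was known even for undirected graphs.
- Third, we prove that laws of this form must use the origins and cannot be Hölder continuous. We also locate the critical logarithmic exponent of their modulus of continuity (Theorem 5.1).

Several ideas are borrowed. Positive divergence as a test for almost global convergence is due to Rantzer (2001). Liouville's formula for a Coulomb field is the basis of gravitational allocation, where the attracting points are fixed (Nazarov et al., 2007; Holden et al., 2018). Our exclusion of exceptional collisions follows Aizenman (1978). Running through a countable list of controllers is familiar from universal adaptive control (Mårtensson, 1985). The lower bound extends the twisted-cycle argument of Markdahl (2018).

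Section 2 sets up the problem. Sections 3, 4 and 5 prove the three results in turn, and Section 6 concludes. Two standard facts are proved in the Appendix.

## 2. Preliminaries and Problem Formulation

For vectors, $|\cdot|$ is the Euclidean norm. For $3\times3$ matrices we put $|A|=\|A\|_F/\sqrt2$ and use the corresponding inner product. The matrix $u^\wedge$ represents $x\mapsto u\times x$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the graph, but not on the parameter $\varepsilon$ introduced below. We write $a\asymp b$ for $cb\le a\le Cb$.

### 2.1 The rotation group

For $Y,Y'\in SO(3)$, write $Y^\top Y'=\exp(\theta u^\wedge)$ with $\theta\in[0,\pi]$ and $|u|=1$. Then $\theta$ is the Riemannian distance, and $|Y'-Y|=2\sin(\theta/2)$. The unit tangent vector $Yu^\wedge$ points toward $Y'$. Direct multiplication gives

$$
\sin\theta\;Yu^\wedge=(Y'-Y)+\tfrac12Y(Y'-Y)^\top(Y'-Y). \tag{1}
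$$

The last term has norm at most $\frac12|Y'-Y|^2$.

Let $\mu$ denote the Haar probability measure on any power of $SO(3)$. For an unordered pair $e$ of coordinates, let $\theta_e$ be their distance. Under $\mu$, the angle $\theta_e$ has density $(1-\cos\theta)/\pi$, and the angles of two different pairs are independent. Hence

$$
\theta_e^{-2}\in L^1(\mu),\qquad \theta_e^{-2}\theta_{e'}^{-1}\in L^1(\mu)\quad(e\ne e'). \tag{2}
$$

### 2.2 Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n$ vertices, neighbor sets $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$ and Laplacian $L$. A *root* of $A\subseteq\mathcal V$ is a vertex that can be reached from every vertex of $A$ by a directed path inside $A$. The set $A$ is *rooted* if it has a root.

For a rooted set $A$, the Laplacian $L_A$ of the induced subgraph has a simple zero eigenvalue, and its other eigenvalues have positive real parts. Its left null vector $\xi^A$, normalized to have sum one, is nonnegative and is positive exactly on the roots of $A$ (see Ren and Beard, 2008).

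A *rooted partition* $\mathcal P$ is a partition of $\mathcal V$ into rooted blocks. For distinct blocks put

$$
a_{AB}=\sum_{i\in A}\xi^A_i\,\#(\mathcal N_i\cap B),\qquad a(\mathcal P)=\sum_{A\ne B}a_{AB}.
$$

The pair $\{A,B\}$ is *active* if $a_{AB}+a_{BA}>0$.

**Lemma 2.1.** *The union of an active pair is rooted. If $\mathcal V$ is rooted, then every rooted partition with at least two blocks has an active pair.*

*Proof.* If $a_{AB}>0$, some root of $A$ has an edge into $B$. Every root of $B$ is then a root of $A\cup B$. If no pair is active, no edge of $\mathcal G$ leaves the set of roots of any block. Two disjoint sets of this kind cannot both reach a root of $\mathcal V$. ∎

### 2.3 Problem formulation

The poses obey $\dot T_i=T_i\Xi_i$, where $\Xi_i(t)\in\mathfrak{se}(3)$ is the body velocity, assumed locally integrable.

**Assumption 1.** Agent $i$ measures $\Xi_i$ exactly. For each $j\in\mathcal N_i$, it measures $T_{ij}=T_i^{-1}T_j$ exactly and receives the state of agent $j$.

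**Assumption 2.** The graph is fixed and rooted, meaning that $\mathcal V$ is a rooted set.

These are the assumptions of Tran and Ahn (2019), whose spanning tree condition is Assumption 2.

**Problem 2.1.** Find a continuous time-invariant law, independent of $\mathcal G$ and $n$, whose only state at agent $i$ is $P_i=\hat T_i^{-1}\in SE(3)$. For almost all initial states, all the products $T_i\hat T_i^{-1}$ must converge to a common constant.

Six is the smallest state dimension that can represent every pose through a locally Lipschitz output map. The image of a manifold of lower dimension under such a map is a null set.

Call $g:[0,\pi]\times[0,\infty)\to[0,\infty)$ a *gain* if it is continuous and $g(0,r)=g(\pi,r)=0$. Agent $i$ computes

$$
P_i^{-1}T_{ij}P_j=\begin{bmatrix}\exp(\theta_{ij}u_{ij}^\wedge)&y_{ij}\\0&1\end{bmatrix},\qquad r_{ij}=|y_{ij}|,
$$

and applies

$$
\dot P_i=-\Xi_iP_i+P_i\sum_{j\in\mathcal N_i}\begin{bmatrix}g(\theta_{ij},r_{ij})\,u_{ij}^\wedge&y_{ij}\\0&0\end{bmatrix}. \tag{3}
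$$

The coupling is continuous because $g$ vanishes wherever the axis is ambiguous.

As in Tran and Ahn (2019), the substitution $S_i=T_iP_i$ removes the motion of the agents. Let $Y_i$ and $z_i$ be the rotation and translation parts of $S_i$. They are the orientation and origin of the reference frame as estimated by agent $i$. Since $P_i^{-1}T_{ij}P_j=S_i^{-1}S_j$, law (3) becomes

$$
\dot z_i=\sum_{j\in\mathcal N_i}(z_j-z_i),\qquad
\dot Y_i=\sum_{j\in\mathcal N_i}g(\theta_{ij},r_{ij})\,Y_iu_{ij}^\wedge. \tag{4}
$$

Here $\theta_{ij}$ is the distance between $Y_i$ and $Y_j$, and $r_{ij}=|z_j-z_i|$.

The substitution preserves Haar measure, and the $z_i$ converge exponentially to a common point. It remains to choose $g$ so that the $Y_i$ converge to a common rotation.

## 3. Localization with Probability Close to One

This section constructs a smooth gain that does not use $r$.

### 3.1 Proposed estimation law

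For $0<\theta\le\pi$ define

$$
g_0(\theta)=\frac{\pi-\theta+\sin\theta}{1-\cos\theta},\qquad w(\theta)=\frac{g_0(\theta)}{\sin\theta},\qquad K(Y,Y')=g_0(\theta)\,Yu^\wedge,
$$

with $w(\pi)=1$. The weight $w$ is a smooth positive function of $\cos\theta\in[-1,1)$, and $w(\theta)\asymp\theta^{-3}$. By (1), $K$ is smooth for $Y\ne Y'$.

In polar coordinates about $Y'$, the field is $-g_0\partial_\theta$ and the volume density is proportional to $1-\cos\theta$. Therefore

$$
\operatorname{div}_YK=-\frac{\big((1-\cos\theta)g_0\big)'}{1-\cos\theta}=1\qquad(Y\neq Y'). \tag{5}
$$

Thus $K$ is the Coulomb field of $SO(3)$. It attracts toward $Y'$ and expands volume everywhere else.

Fix a smooth nondecreasing function $\sigma$ with $\sigma(s)=2$ for $s\le1$ and $\sigma(s)=s$ for $s\ge3$. For $0<\varepsilon<1$ put

$$
w_\varepsilon(\theta)=w\big(\varepsilon\sigma(\theta/\varepsilon)\big),\qquad g_\varepsilon(\theta)=w_\varepsilon(\theta)\sin\theta,\qquad K_\varepsilon(Y,Y')=g_\varepsilon(\theta)\,Yu^\wedge.
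$$

The weight $w_\varepsilon$ is constant on $[0,\varepsilon]$ and equals $w$ on $[3\varepsilon,\pi]$. Moreover,

$$
w_\varepsilon(\theta)\asymp\max(\theta,\varepsilon)^{-3},\qquad |K_\varepsilon|\le C\max(\theta,\varepsilon)^{-2}. \tag{6}
$$

The proposed law is (3) with gain $g_\varepsilon$. Its orientation part is the smooth autonomous system

$$
\dot Y_i=\sum_{j\in\mathcal N_i}K_\varepsilon(Y_i,Y_j). \tag{7}
$$

### 3.2 Analysis of the limit flow

For small $\varepsilon$, agents that have met will move together as one block. We first study the motion of such blocks.

Let $\mathcal P$ be a rooted partition. Let $\Omega_{\mathcal P}\subset SO(3)^{\mathcal P}$ consist of the configurations $x=(x_A)$ with distinct entries. On this set consider

$$
\dot x_A=f_A(x):=\sum_{B\ne A}a_{AB}K(x_A,x_B). \tag{8}
$$

Let $\tau(x)$ be the forward lifetime of the orbit in $\Omega_{\mathcal P}$.

**Lemma 3.1.** *Suppose that $a=a(\mathcal P)>0$, and let $x$ have distribution $\mu$.*

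1. *The lifetime $\tau$ is exponentially distributed with rate $a$.*
2. *Almost surely the orbit has a limit $x^*$ as $t\uparrow\tau$. Exactly one pair of entries of $x^*$ coincides, and this pair is active.*
3. *The pair is $\{A,B\}$ with probability $(a_{AB}+a_{BA})/a$. Conditionally on this event, the configuration obtained by identifying the two entries has Haar distribution.*

*Proof.* Let $\varphi_t$ be the flow of (8), and let $I(x)$ be the maximal interval of existence. By (5), $\varphi_t$ has Jacobian $e^{at}$. Hence, for $h\ge0$ and $t_0>0$,

$$
\int\!\!\int_{I(x)\cap[-t_0,t_0]}h(\varphi_tx)\,dt\,d\mu\le2t_0e^{at_0}\int h\,d\mu. \tag{9}
$$

We have $|f|\le C\sum_{e\text{ active}}\theta_e^{-2}$. By (2), the following functions are integrable:

$$
|f|,\qquad \frac{|f|}{\theta_{e'}}\quad(e'\text{ inactive}),\qquad \frac{|f|}{\theta_{e'}+\theta_{e''}}\quad(e'\ne e'').
$$

Up to constants, they bound the speed of the orbit and the absolute derivatives of $\log\theta_{e'}$ and $\log(\theta_{e'}+\theta_{e''})$.

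By (9), almost every orbit therefore has a limit at each finite endpoint of $I(x)$. At this limit no inactive pair coincides, and no two pairs coincide simultaneously. Some pair does coincide, since otherwise the orbit could be extended.

For $e=\{A,B\}$ and $\theta_e<\pi$ we have

$$
\dot\theta_e=-(a_{AB}+a_{BA})\,g_0(\theta_e)+O\Big(\sum_{e'\ne e}\theta_{e'}^{-2}\Big). \tag{10}
$$

This is negative near a configuration in which only the active pair $e$ coincides. Such a configuration cannot be the limit at the left endpoint of $I(x)$. So almost every orbit exists for all negative times, and $\varphi_t$ maps $\{\tau>t\}$ onto a set of full measure. Changing variables gives

$$
\int_{\{\tau>t\}}h(\varphi_tx)\,d\mu=e^{-at}\int h\,d\mu\qquad(t\ge0). \tag{11}
$$

Taking $h=1$ proves statement 1, and statement 2 follows.

For statement 3, fix $e=\{A,B\}$ and let $\check x$ be $x$ with the entry $x_B$ deleted. For a smooth function $h$ of $\check x$ and small $s>0$, put

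$$
\psi_s(x)=\max(1-\theta_e/s,\,0)\,h(\check x).
$$

This function is Lipschitz. By (11), almost every orbit spends zero time in the null set $\{\theta_e=s\}$. Integrating along orbits and using (11) gives

$$
\int\big(\psi_s(x^*)-\psi_s(x)\big)\,d\mu=\frac1a\int\langle f,\nabla\psi_s\rangle\,d\mu. \tag{12}
$$

Let $s\to0$. The left side tends to the integral of $h(\check x^*)$ over the event that the colliding pair is $e$.

On the right, the term containing $\nabla h$ tends to zero because $f$ is integrable. The remainder in (10) contributes $O(s^2)$, because $\mu(\theta_e<s)=O(s^3)$ and the angles are pairwise independent. For the main term, $\theta_e$ is independent of $\check x$, and

$$
\frac1s\int_0^sg_0(\theta)\frac{1-\cos\theta}{\pi}\,d\theta\longrightarrow1.
$$

The right side of (12) thus tends to $a^{-1}(a_{AB}+a_{BA})\int h\,d\mu$. This proves statement 3. ∎

Define the *coalescing flow* as follows. Follow (8) until a single active pair collides, replace the two blocks by their union, and repeat. By Lemma 2.1 the partition stays rooted, and $a(\mathcal P)>0$ until one block remains.

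Call $x\in\Omega_{\mathcal P}$ *regular* if this procedure is well defined and reaches one block in finite time. Denote that time by $t^*(x)$. Repeated use of Lemma 3.1 shows that almost every $x$ is regular.

### 3.3 Analysis of the smooth law

We now show that (7) follows the coalescing flow from every regular configuration.

For a rooted set $A$, put

$$
m_A=\sum_{i\in A}\xi_i^AY_i,\qquad d_A=\max_{i,j\in A}|Y_i-Y_j|.
$$

The Lyapunov equation on the quotient by constant vectors gives a positive semidefinite matrix $H$, with kernel $\operatorname{span}\mathbf 1$, such that $HL_A+L_A^\top H\succeq cH$. Scale $H$ so that the seminorm

$$
\rho_A=\Big(\sum_{i,j\in A}H_{ij}\langle Y_i,Y_j\rangle\Big)^{1/2}
$$

satisfies $d_A\le\rho_A\le Cd_A$. We call $A$ *tight* if $\rho_A\le\varepsilon/2$. Singletons are always tight.

The external input to $i\in A$ is $F_i=\sum_{j\in\mathcal N_i\setminus A}K_\varepsilon(Y_i,Y_j)$. Write $F_A=\max_{i\in A}|F_i|$.

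**Lemma 3.2.** *There is $\kappa>0$ such that the following holds for all small $\varepsilon$. If $A$ is tight at time $t_0$ and $F_A\le\kappa\varepsilon^{-2}$ on $[t_0,t_1]$, then $A$ is tight throughout this interval. On the interval,*

$$
\dot\rho_A\le-c\varepsilon^{-3}\rho_A+CF_A\quad\text{a.e.}, \tag{13}
$$

$$
\dot m_A=\sum_{i\in A}\xi_i^AF_i+E_A,\qquad \int_{t_0}^{t_1}|E_A|\,dt\le C\varepsilon\Big(\varepsilon+\int_{t_0}^{t_1}F_A\,dt\Big). \tag{14}
$$

*Proof.* While $A$ is tight, its internal angles are at most $\pi\varepsilon/4$. Its internal weights therefore all equal $\bar w=w(2\varepsilon)\asymp\varepsilon^{-3}$. By (1),

$$
\dot Y_i=\bar w\sum_{j\in\mathcal N_i\cap A}(Y_j-Y_i)+O(\varepsilon^{-3}\rho_A^2)+F_i.
$$

The quadratic term is $O(\varepsilon^{-2}\rho_A)$. For small $\varepsilon$ it is absorbed by the linear decay, which gives (13). If $\kappa$ is small, the right side of (13) is negative at $\rho_A=\varepsilon/2$. Tightness therefore persists.

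Averaging with $\xi^A$ cancels the linear term, so $|E_A|\le C\varepsilon^{-2}\rho_A$. Integrating (13) gives $\int\varepsilon^{-3}\rho_A\le C(\varepsilon+\int F_A)$, and (14) follows. ∎

Say that a state $Y$ is *within $\eta$ of* $x\in SO(3)^{\mathcal P}$ if $|Y_i-x_A|\le\eta$ whenever $i\in A\in\mathcal P$.

**Lemma 3.3.** *Let $\mathcal P'$ be obtained from a rooted partition $\mathcal P$ by merging an active pair $\{A,B\}$. Let $x'\in\Omega_{\mathcal P'}$ and $\eta'>0$. There is $\eta>0$ with the following property for all small $\varepsilon$. Every state within $\eta$ of $x'$ whose $\mathcal P$-blocks are tight reaches, in time at most $\eta'$, a state within $\eta'$ of $x'$ whose $\mathcal P'$-blocks are tight.*

*Proof.* We may decrease $\eta'$. Take it below a quarter of the least distance between entries of $x'$. While the state is within $\eta'$ of $x'$, the total input to any agent from other $\mathcal P'$-blocks is bounded by a constant $M=M(x')$. By Lemma 3.2, the blocks other than $A$ and $B$ stay tight.

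Put $\ell=|m_A-m_B|\le2\eta'$, and let $k_0\ge4$ be a large constant.

*Step 1: approach while $\ell\ge k_0\varepsilon$.* By (6), the inputs between $A$ and $B$ are at most $C\ell^{-2}$ as long as both blocks are tight. For large $k_0$ this is at most $\kappa\varepsilon^{-2}/2$, so both blocks stay tight.

For $i\in A$ and $j\in B$, the difference $Y_j-Y_i$ lies within $\varepsilon\le\ell/4$ of $m_B-m_A$. For small $\eta'$, (1) and (6) then give

$$
\Big\langle K_\varepsilon(Y_i,Y_j),\frac{m_B-m_A}{\ell}\Big\rangle\ge c\ell^{-2}.
$$

The same holds with $A$ and $B$ exchanged. Since the pair is active, (14) yields

$$
\dot\ell\le-c\ell^{-2}+2M+|E_A|+|E_B|.
$$

Decrease $\eta'$ so that $2M\le c\ell^{-2}/2$ whenever $\ell\le2\eta'$. All external inputs are then at most $C\ell^{-2}$. With $J(t)=\int_0^t\ell^{-2}$, we obtain

$$
0\le\ell(t)\le2\eta-\tfrac c2J(t)+C\varepsilon\big(\varepsilon+J(t)\big).
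$$

Thus $J(t)\le C\eta$ for small $\varepsilon$. The elapsed time is at most $(2\eta')^2J(t)\le C\eta$. By (14) and tightness, every agent moves by at most $C\eta$.

Choose $\eta$ much smaller than $\eta'$. The state then remains within $\eta'/2$ of $x'$, and it reaches $\ell\le k_0\varepsilon$ in time at most $\eta'/2$. If this inequality holds initially, Step 1 is skipped.

*Step 2: capture.* The set $U=A\cup B$ is rooted, and now $d_U\le(k_0+1)\varepsilon$. While $d_U\le(k_0+2)\varepsilon$, all internal weights of $U$ are comparable to $\varepsilon^{-3}$. By (1), the agents of $U$ then follow a linear consensus system with these weights and an additive input of size $O(\varepsilon^{-1}+M)$.

Apply Lemma A.1 over a time $s\varepsilon^3$, with $s$ fixed. The additive input contributes $O(\varepsilon^2)$ to the diameter. For small $\varepsilon$ the bound $d_U\le(k_0+2)\varepsilon$ therefore persists, and at the end

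$$
d_U\le Ce^{-cs}\varepsilon+O(\varepsilon^2).
$$

Choosing $s$ large and then $\varepsilon$ small makes $U$ tight. All speeds are $O(\varepsilon^{-2})$, so the agents move by $O(\varepsilon)$ during this step. ∎

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and apply (3) with gain $g_\varepsilon$. For almost every $Y(0)$ there is a finite time $t^*$, independent of $\varepsilon$, with the following property. For each $t_0>t^*$ and all sufficiently small $\varepsilon$, depending on $Y(0)$ and $t_0$, the set $\mathcal V$ is tight at time $t_0$ and*

$$
\max_{i,j}\theta_{ij}(t)\le\varepsilon\exp\big(-c(t-t_0)/\varepsilon^3\big)\qquad(t\ge t_0). \tag{15}
$$

*All the $T_i\hat T_i^{-1}$ then converge exponentially to a common constant. If the graph is undirected and $Y(0)$ has Haar distribution, then $\mathbb E\,t^*<n$.*

*Proof.* We prove the following claim by induction on the number of blocks.

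> Let $x\in\Omega_{\mathcal P}$ be regular, and let $t_0>t^*(x)$. There is $\eta>0$ such that, for all small $\varepsilon$, every state within $\eta$ of $x$ with tight $\mathcal P$-blocks has $\mathcal V$ tight at time $t_0$.

For one block this is Lemma 3.2 with $F_{\mathcal V}=0$.

Otherwise, the orbit $x(t)$ of (8) ends at time $\tau$ in a regular configuration $x'$ for a merged partition. Put $\Delta=(t_0-t^*(x))/2$. The induction hypothesis for $x'$ and time $t^*(x')+\Delta$ gives a radius $\eta'$, which we take at most $\Delta$. Lemma 3.3 gives a corresponding radius $\eta''$. Choose $t_1<\tau$ such that each entry of $x(t_1)$ is within $\eta''/2$ of its limit.

On $[0,t_1]$ the orbit lies in a compact subset of $\Omega_{\mathcal P}$. Near this orbit, and for small $\varepsilon$, the fields between different blocks equal $K$ and are bounded and Lipschitz. The blocks therefore stay tight. Comparing (14) with (8) and applying Grönwall's inequality gives

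$$
\max_{t\le t_1}\max_A|m_A(t)-x_A(t)|\le C_{x,t_1}(\eta+\varepsilon).
$$

For small $\eta$ and $\varepsilon$, the state thus remains near the orbit and is within $\eta''$ of $x'$ at time $t_1$. By Lemma 3.3 and the induction hypothesis, $\mathcal V$ is tight by time $t_1+2\Delta+t^*(x')\le t_0$. It stays tight afterwards, which proves the claim.

Apply the claim to the partition into singletons, for which almost every configuration is regular. Inequality (13) gives (15). The velocities also decay exponentially, so the $Y_i$ have a common limit.

On an undirected graph, $\xi^A$ is uniform, and every proper block has an outgoing edge. A partition with $k\ge2$ blocks therefore has

$$
a(\mathcal P)\ge\sum_{A\in\mathcal P}\frac1{\#A}\ge\frac{k^2}{n}.
$$

By Lemma 3.1, the configuration at each stage has Haar distribution given the preceding mergers. The stage has conditional mean duration $1/a(\mathcal P)$. Hence $\mathbb E\,t^*\le n\sum_{k\ge2}k^{-2}<n$. ∎

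**Corollary 1.** *For every integer $m\ge1$ and every $\delta>0$, there are $\varepsilon\in(0,1/m)$ and $t_0>0$ with the following property. On every rooted digraph with at most $m$ vertices, the solution of (7) satisfies (15) outside a set of initial states of Haar measure at most $\delta$.*

*Proof.* For a fixed graph, let $B_k$ be the set of initial states for which $\mathcal V$ is tight at time $k$ for all $\varepsilon<1/k$. These sets are closed, and they increase for large $k$. By Theorem 3.1, $\mu(B_k)\to1$. There are finitely many graphs to consider, so one $k$ serves for all of them. ∎

## 4. Almost Global Localization on SE(3)

Corollary 1 requires a bound on the number of agents and leaves a small probability of failure. We remove both restrictions by using the origins. Their distances $r_{ij}$ tend to zero but almost surely never vanish, so $\log(1/r_{ij})$ gives each edge a rough clock.

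### 4.1 Proposed localization law

Fix $\beta\in(0,1)$, and choose $\nu>1$ with $\nu\beta<1$. Start from $s_1=2$. Given $s_m$, make the following choices in order.

1. Set $t_m=m(s_m+1)$ and $\delta_m=2^{-m}\exp(-m^2t_m)$.
2. Let $\varepsilon_m$ and $\tau_m$ be the parameter and the time supplied by Corollary 1 for $m$ and $\delta_m$.
3. Choose $\gamma_m>0$ and set $s_{m+1}=(t_m+\tau_m/\gamma_m)^\nu+1$. Take $\gamma_m$ so small that $\gamma_mK_{\varepsilon_m}$ has Lipschitz constant at most one and

$$
\gamma_m\,|\operatorname{div}_YK_{\varepsilon_m}|\le1,\qquad \gamma_m\max g_{\varepsilon_m}\le s_{m+1}^{-\beta}. \tag{16}
$$

The last condition can be met because $\gamma_ms_{m+1}^\beta=O(\gamma_m^{1-\nu\beta})$ as $\gamma_m\to0$.

Note that $s_{m+1}>s_m+2$. Choose a smooth function $\chi_m:\mathbb R\to[0,1]$ that is supported in $(s_m,s_{m+1})$ and equals one on $[s_m+1,s_{m+1}-1]$. Define

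$$
g(\theta,r)=\sum_{m\ge1}\gamma_m\,\chi_m\big(\log(1/r)\big)\,g_{\varepsilon_m}(\theta)\quad(r>0),\qquad g(\theta,0)=0. \tag{17}
$$

At most one term is nonzero at each $r$. By (16),

$$
0\le g(\theta,r)\le\big(\log(1/r)\big)^{-\beta}\qquad(0<r<1). \tag{18}
$$

Hence $g$ is a gain. The coupling in (3) is continuous everywhere and smooth where $r_{ij}>0$. None of these choices depends on the network on which the law is run.

### 4.2 Analysis

**Lemma 4.1.** *Under Assumption 2, for almost every $z(0)$ the distances $r_{ij}(t)$, $i\ne j$, never vanish. Moreover, there is $b\ge1$, depending on the graph and on $z(0)$, such that*

$$
t/b\le\log\big(1/r_{ij}(t)\big)\le t^\nu\qquad(t\ge b,\ i\ne j).
$$

*Proof.* The left inequality follows from exponential convergence of linear consensus.

For the other assertions, let the matrix $Z\in\mathbb R^{n\times3}$ with rows $z_i(0)^\top$ have independent standard normal entries. This distribution has the same null sets as Lebesgue measure. We have

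$$
z_j(t)-z_i(t)=Z^\top v(t),\qquad v(t)=e^{-L^\top t}(e_j-e_i)\ne0.
$$

A standard normal vector $\zeta\in\mathbb R^3$ satisfies $\mathbb E|\zeta|^2=3$ and $\mathbb E|\zeta|^{-2}=1$. The Cauchy–Schwarz inequality gives

$$
\mathbb E\,\frac{|Z^\top\dot v|}{|Z^\top v|}\le\sqrt3\,\frac{|\dot v|}{|v|}\le\sqrt3\,\|L\|.
$$

Fix $\nu'\in(1,\nu)$. By Tonelli's theorem,

$$
\int_0^\infty(1+t)^{-\nu'}\frac{|Z^\top\dot v|}{|Z^\top v|}\,dt<\infty\quad\text{almost surely}.
$$

The ratio bounds the absolute derivative of $\log r_{ij}$, and $r_{ij}(0)>0$ almost surely. Thus $|\log r_{ij}(t)|\le C_Z(1+t)^{\nu'}$ for all $t\ge0$, which proves the lemma. ∎

**Theorem 4.1.** *Law (3) with gain (17) solves Problem 2.1. More precisely, the following hold on every network satisfying Assumptions 1 and 2.*

1. *Solutions exist for all $t\ge0$ and are unique.*
2. *Every consensus state of (4) is Lyapunov stable.*
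3. *For almost every initial state in $SE(3)^n$, there is a constant $T_c\in SE(3)$ such that $T_i(t)\hat T_i(t)^{-1}\to T_c$ for all $i$.*

*Proof.* The equation for $z$ is linear and does not involve $Y$. Given $z(\cdot)$, the equation for $Y$ is continuous in time and uniformly Lipschitz on a compact manifold. This proves statement 1.

The convex hull of the $z_i$ never grows. Together with Lemma A.2, this proves statement 2.

For statement 3, fix $z(0)$ as in Lemma 4.1, and let $m\ge\max(n,b)$. Put $t_m'=t_m+\tau_m/\gamma_m$. On the interval $[t_m,t_m']$, every edge satisfies

$$
s_m+1\le\log(1/r_{ij})\le s_{m+1}-1.
$$

On this interval the orientations therefore follow (7) with parameter $\varepsilon_m$, multiplied by $\gamma_m$. By Corollary 1,

$$
\max_{i,j}\theta_{ij}(t_m')\le1/m \tag{19}
$$

unless $Y(t_m)$ lies in a set of measure at most $\delta_m$.

By (16), the divergence of the orientation field is at least $-n^2$ at all times. The diffeomorphism $Y(0)\mapsto Y(t_m)$ thus has Jacobian at least $\exp(-n^2t_m)$. The initial orientations for which (19) fails consequently have measure at most

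$$
\exp(n^2t_m)\,\delta_m\le2^{-m}.
$$

By the Borel–Cantelli lemma, almost every $Y(0)$ satisfies (19) for all large $m$. Lemma A.2 then confines every $Y_i(t)$, for $t\ge t_m'$, to the ball of radius $1/m$ about $Y_1(t_m')$. Hence the orientations converge to a common limit.

Solutions depend continuously on the initial state, so the set of initial states leading to consensus is Borel. Fubini's theorem completes the proof. ∎

**Remark 1.** If the $S_i$ are read as physical poses, then (4) prescribes body velocities as functions of relative poses alone. Theorem 4.1 therefore also gives almost global pose synchronization of velocity-controlled rigid bodies on every fixed rooted digraph. The feedback is continuous and time-invariant, and it uses no memory, communication or knowledge of $n$.

**Remark 2.** Theorem 4.1 is an existence result. We have no useful bounds on $\varepsilon_m$ and $\tau_m$, and we claim no rate for the orientations. Also, every state with equal origins is an equilibrium. The consensus set attracts almost all states, but not a full neighborhood of itself. In these respects the law is weaker than the extrinsic law of Tran and Ahn.

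## 5. A Lower Bound on the Modulus of Continuity

We now show that irregular behavior at $r=0$ is unavoidable among laws of the form (3). For any gain, put

$$
\omega(r)=\max\{|g(\theta,r')-g(\theta,0)|:\ 0\le\theta\le\pi,\ 0\le r'\le r\}.
$$

**Theorem 5.1.** *Suppose that a gain satisfies at least one of the following conditions:*

*(i) $\int_0^1\omega(r)\,dr/r<\infty$;*

*(ii) $g(\cdot,0)$ is positive and $C^\infty$ on some interval $(0,\theta_0)\subset(0,\pi)$.*

*Then there are a connected undirected graph and a nonempty open set of initial states from which no solution of (4) converges to consensus.*

*Proof.* On a fixed connected undirected graph with Laplacian gap $\lambda$, and for any $r_0>0$, a nonempty open set of initial origins satisfies $r_{ij}(t)\le r_0e^{-\lambda t}$. Under (i),

$$
\int_0^\infty\omega(r_0e^{-\lambda t})\,dt=\frac1\lambda\int_0^{r_0}\frac{\omega(r)}r\,dr\longrightarrow0\qquad(r_0\to0). \tag{20}
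$$

Suppose first that (i) holds and $g(\cdot,0)\equiv0$. Take two agents whose initial angle exceeds one. For small $r_0$, (20) bounds the total rotation of each by $1/4$, so they do not converge to consensus.

In the remaining cases, put $\Psi(\theta)=\int_0^\theta g(s,0)\,ds$. In case (i) set $\theta_0=\pi$. In both cases $\Psi(\theta_0)>0$. On the undirected cycle with $n$ vertices, define

$$
W(Y)=\sum_{i\bmod n}\Psi(\theta_{i,i+1}).
$$

This function is $C^1$ because $g$ vanishes at $\theta=0$ and $\theta=\pi$. The orientation equation reads

$$
\dot Y=-\nabla W+D,\qquad |D(t)|\le2\sqrt n\,\omega(r_0e^{-\lambda t}). \tag{21}
$$

Let $Y_i^\circ$ be the rotation through $2\pi i/n$ about a fixed axis. Since $g(0,0)=0$, we have $W(Y^\circ)=n\Psi(2\pi/n)\to0$ as $n\to\infty$. Fix $n\ge3$ with $W(Y^\circ)<\Psi(\theta_0)$. We claim that

$$
W(Y(t))<\Psi(\theta_0)\qquad(t\ge0) \tag{22}
$$

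whenever $Y(0)$ is close to $Y^\circ$ and $r_0$ is small.

In case (i), equation (21) gives $\dot W\le|D|^2/4$. By (20), the total increase of $W$ tends to zero with $r_0$. This proves (22).

In case (ii), consider a critical point with $0<W<\Psi(\theta_0)$. All edge angles are below $\theta_0$. Balance at each vertex forces all the numbers $g(\theta_{i,i+1},0)$ to be equal. Since $W>0$, they are positive, and so are all the edge angles.

Thus $W$ is smooth near every such critical point. Sard's theorem gives a regular value $W_0\in(W(Y^\circ),\Psi(\theta_0))$. On the compact level set $\{W=W_0\}$, the gradient is bounded away from zero. For small $r_0$, (21) gives $\dot W<0$ on this set. This proves (22) again.

By (22), no edge angle ever equals $\pi$. The closed curve that joins successive orientations by minimizing geodesics therefore varies continuously in time. Initially it is homotopic to a full turn, which is not contractible in $SO(3)$. Near consensus it would lie in a small ball and be contractible. Hence the solution cannot converge to consensus. ∎

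**Corollary 2.** *Consider gains with $\omega(r)=O((\log1/r)^{-\beta})$ as $r\to0$. For $0<\beta<1$, one such gain makes (3) converge almost globally on every rooted digraph. For $\beta>1$, no such gain does so even on all connected undirected graphs. In particular, a gain that works on all these graphs cannot be independent of $r$, and cannot be locally Hölder continuous.*

*Proof.* The first assertion is Theorem 4.1 together with (18). The others follow from Theorem 5.1(i). ∎

## 6. Conclusion

With exact measurements, almost global frame localization on all fixed rooted digraphs needs no state beyond the pose estimate. The twelve variables of the extrinsic law can be reduced to six while the law remains continuous, time-invariant and independent of the network. If a bound on the network size and a small failure probability are accepted, an explicit smooth six-variable law also retains exponential convergence.

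Among laws of the form (3), the critical logarithmic exponent for the modulus of continuity is $\beta=1$. We have not settled the case $\beta=1$ itself. We also leave open whether an intrinsic law of a different form can be both smooth and almost globally convergent on all rooted digraphs.

## Appendix A. Two Standard Consensus Estimates

Results of the following kind appear in Moreau (2004) and Thunberg et al. (2016), respectively.

**Lemma A.1.** *On a rooted digraph, let points of a Euclidean space obey*

$$
\dot x_i=\sum_{j\in\mathcal N_i}b_{ij}(t)(x_j-x_i)+h_i(t),\qquad 0<c_1\Lambda\le b_{ij}(t)\le C_1\Lambda.
$$

*Their diameter satisfies*

$$
d(t)\le\min(1,Ce^{-c\Lambda t})\,d(0)+2\int_0^t\max_i|h_i(s)|\,ds,
$$

*where $c$ and $C$ depend only on the graph, $c_1$ and $C_1$.*

*Proof.* The transition matrices of the unforced system are stochastic, so they do not increase the diameter. Over time $1/\Lambda$, the transition matrix is entrywise at least $e^{-C_1n}\exp(c_1\mathsf A)$, where $\mathsf A$ is the adjacency matrix. The column of a root is therefore bounded below by a positive constant, and the diameter contracts by a fixed factor. Iteration and variation of constants give the estimate. ∎

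**Lemma A.2.** *For any gain, if all the orientations in (4) lie in a closed ball of radius less than $\pi/2$, they remain in it.*

*Proof.* Represent the center by a unit quaternion $q_*$. Represent the orientations by unit quaternions $q_i$ with $h_i=\langle q_i,q_*\rangle>1/\sqrt2$. Then $\langle q_i,q_j\rangle>0$, so $\dot q_i$ is a nonnegative combination of the vectors $q_j-\langle q_i,q_j\rangle q_i$.

At an index minimizing $h_i$, each number $h_j-\langle q_i,q_j\rangle h_i$ is nonnegative. Thus $\min_ih_i$ does not decrease. Since $h_i$ is the cosine of half the distance from $Y_i$ to the center, the ball is invariant. ∎
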